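# Exact Invariance from Partial Orbits: The Optimal Sample Complexity of Minimum-Norm Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that sees only part of a group orbit has no built-in reason to return invariant parameters. Murray, Chan, Karhadkar and Hillar showed that the minimum-norm Hopfield network trained on $N$ uniform samples from a permutation orbit nevertheless approaches the invariant full-orbit solution at rate $N^{-1/2}$. Their sufficient sample size for memorizing the orbit depends on the margin, and can be of order $n^8$ for $n$ neurons. We prove that the two solutions become *equal*. For every permutation orbit this happens with probability $1-\delta$ after $O(n^2\log(n/\delta))$ samples, whatever the margin. The bound is optimal in both $n$ and $\delta$, even for the weaker goal of memorizing the orbit. For isomorphism classes of dense regular graphs and random graphs on $v$ vertices, $O(v^2\log(v/\delta))$ samples suffice. For cliques of linear size, $O(v^2+\log(1/\delta))$ samples give exact recovery, whereas the earlier bound for memorization was $O(v^4\log(1/\delta))$. Adding one disjoint edge to a clique raises the requirement to $\Omega(v^4/\log v)$.

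## 1 Introduction

We study how many examples a Hopfield network [12] needs before training alone makes it invariant under a symmetry of its data. The network stores binary patterns as fixed points of $n$ threshold neurons. Storing a pattern imposes linear inequalities on the parameters, and the solution of smallest norm is a hard-margin support vector machine (HSVM). It is also the limiting direction of gradient descent on the energy flow loss.

Suppose the training patterns are $N$ uniform samples from the orbit of a binary vector under a group of coordinate permutations. Let $\hat\theta_N$ be their HSVM, and let $\theta^*$ be the HSVM of the whole orbit, which is invariant. The main theorem of Murray, Chan, Karhadkar and Hillar [16] states that
$$
\mathbb P\big(\|\hat\theta_N-\theta^*\|>t\big)\le 2\exp\Big(-\frac{Nt^2}{32\|\theta^*\|^4R^2}\Big),\tag{1}
$$
where $R$ is the largest norm of a constraint. They deduce that $N\gtrsim\|\theta^*\|^4R^4\log(2/\delta)$ samples suffice to memorize the orbit with energy gap $1/2$. They ask whether their clique exponent can be lowered, and why some isomorphism classes are easier to learn than others.

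We determine the worst-case sample complexity up to a constant factor and address both questions. Our results are as follows.

1. **Exact recovery without a margin condition.** For every orbit, $\hat\theta_N=\theta^*$ with probability at least $1-\delta$ once $N\gtrsim\rho^{-1}n\log(n/\delta)$. Here $\rho\ge1/n$ is a combinatorial parameter of the orbit (Theorem 3.4). The same sample gives exact recovery for all invariant strictly convex norms at once (Corollary 3.5).

2. **A matching lower bound.** The worst-case sample complexity is $\Theta(n^2\log(n/\delta))$, both for exact recovery and for memorization of the orbit (Theorem 3.6 and Corollary 3.7).

3. **Sharp exponents for graph orbits.** For graphs, $\rho$ can be read off from the edges and degrees. We find the exact-recovery threshold, up to logarithms, for the four families below (Theorems 4.1 and 4.2).

| Orbit (fixed $\delta$) | Bound from [16] for gap $1/2$ | Our bound for $\hat\theta_N=\theta^*$ | Our lower bound for $\hat\theta_N=\theta^*$ |
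|---|---|---|---|
| Worst case | $n^8$ | $n^2\log n$ | $n^2\log n$ |
| Random graph | $v^{16}$ | $v^2\log v$ | $v^2/\log v$ |
| Dense regular graph | at least $v^{10}$ | $v^2\log v$ | $v^2/\log v$ |
| Clique of linear size | $v^4$ | $v^2$ | $v^2/\log v$ |
| Clique plus an edge | $v^{16}$ | $v^4\log v$ | $v^4/\log v$ |

The proof of (1) bounds the error by the fluctuation of an empirical average. That fluctuation has order $N^{-1/2}$, so it cannot certify equality. We allow a different convex combination of the sample for each neuron. When these combinations reproduce certain averages exactly, group averaging turns every network that fits the sample into one that fits the orbit. Averaging does not increase the norm, so the sample HSVM must already be invariant.

### 1.1 Related work

**Learning orbits with Hopfield networks.** Hillar and Tran [11] and Hillar et al. [10] observed that few examples suffice to store all cliques. The closest work is [16]. From it we take the margin formulation, the invariance of $\theta^*$, the counting network, and the three-parameter description of invariant graph networks. We know of no earlier exact-recovery theorem or comparable lower bound for this problem.

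**Partial data augmentation.** Tahmasebi, Weber and Jegelka [20] show that averaging over a few random group elements gives approximate invariance. They also show that exact invariance needs the whole group when the function space contains every irreducible representation. Our setting differs because the parameter space has dimension $O(n^2)$ and the HSVM does not weight its examples equally.

**Random convex hulls.** Hayakawa, Oberhauser and Lyons [9] use hypercontractivity to place a mean in the convex hull of a sample, and we use their idea for cliques. For general orbits we use the $L^1$ sampling method of Talagrand [21]. It was developed further by Cohen and Peng [5], and applied to positive quadrature from random nodes by Neumayer, Schäfer and Ullrich [17]. Lemma A.1 belongs to this line of work, and we claim no novelty for it. The reweighting in Lemma 3.3 is a group-invariant version of the leverage-reducing weights of Cohen et al. [4].

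## 2 Preliminaries

**Notation.** Let $n\ge2$, let $\Gamma$ be a group of $n\times n$ permutation matrices, and define the index $Qj$ by $Qe_j=e_{Qj}$. Fix an orbit $\mathcal O=\Gamma x_0\subseteq\{0,1\}^n$, whose elements have $m$ ones. The *density* of $E\subseteq\mathcal O$ is $|E|/|\mathcal O|$. The sample $\mathcal S_N$ consists of independent uniform points $X_1,\dots,X_N$ of $\mathcal O$. Positive constants $c,c',C$ may change between occurrences and are absolute unless stated otherwise.

**Associative memory.** A parameter is a pair $\theta=(W,b)$, with $W$ symmetric and zero on the diagonal. We use the inner product for which $\|\theta\|^2=\|W\|_F^2+\|b\|^2$. The *field* and the *energy gap* at neuron $j$ are
$$
h_j(x;\theta)=(Wx+b)_j,\qquad g_j(x;\theta)=(1-2x_j)\,h_j(x;\theta).
$$
The network *memorizes* $x$ if $x$ is a fixed point of the dynamics, that is, $x_j=\mathbf 1\{h_j(x;\theta)<0\}$ for all $j$. Positive gaps imply memorization, and memorization implies nonnegative gaps.

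**Training.** For nonempty $\mathcal S\subseteq\mathcal O$, put
$$
\gamma(\theta;\mathcal S)=\min_{x\in\mathcal S,\,j\in[n]}g_j(x;\theta),\qquad \mathcal F(\mathcal S)=\{\theta:\gamma(\theta;\mathcal S)\ge1\}.
$$
The *counting network* $\theta^\circ$ has all off-diagonal weights $2$ and all biases $1-2m$. All its gaps on $\mathcal O$ equal $1$, so $\mathcal F(\mathcal S)$ is nonempty. Its unique element of least norm is $\operatorname{HSVM}(\mathcal S)$. We write $\hat\theta_N=\operatorname{HSVM}(\mathcal S_N)$ and $\theta^*=\operatorname{HSVM}(\mathcal O)$.

For $\hat\theta=\operatorname{HSVM}(\mathcal S)$, the KKT conditions give multipliers $\alpha_{xj}\ge0$, supported where $g_j(x;\hat\theta)=1$, such that
$$
\langle\hat\theta,\theta\rangle=\sum_{x\in\mathcal S,\,j}\alpha_{xj}\,g_j(x;\theta)\quad\text{for all }\theta,\qquad \sum_{x,j}\alpha_{xj}=\|\hat\theta\|^2.\tag{2}
$$

**Symmetry.** The group acts isometrically by $Q\theta=(Q^TWQ,Q^Tb)$, and $g_j(x;Q\theta)=g_{Qj}(Qx;\theta)$. It therefore preserves $\mathcal F(\mathcal O)$ and fixes $\theta^*$. The group average of $\theta$ is $\bar\theta=|\Gamma|^{-1}\sum_{Q\in\Gamma}Q\theta$.

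## 3 Exact invariance on permutation orbits

Proofs not given in the main text are in Appendix B.

### 3.1 Profiles and group averaging

We first identify the averages that the sample must reproduce.

**Definition 3.1.** Let $\Gamma_j$ be the stabilizer of coordinate $j$, and let $P_j=|\Gamma_j|^{-1}\sum_{Q\in\Gamma_j}Q$. The *profile* of $x$ at $j$ is $P_jx$. A *profile class* at $j$ consists of all points of $\mathcal O$ with a given profile at $j$. We write $\rho(\mathcal O)$ for the least density of a nonempty profile class, over all $j$.

The class of $x$ at $j$ is $\Gamma_j$-invariant and contains $\Gamma_jx$. Since $[\Gamma:\Gamma_j]\le n$, at most $n$ translates of $\Gamma_jx$ cover $\mathcal O$. Hence
$$
\rho(\mathcal O)\ge1/n,
$$
and each neuron has at most $n$ profile classes.

**Lemma 3.2.** *Let $\mathcal S\subseteq\mathcal O$, and suppose $P_jx\in\operatorname{conv}\mathcal S$ for all $x\in\mathcal O$ and $j\in[n]$. Then*
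$$
\gamma(\bar\theta;\mathcal O)\ge\gamma(\theta;\mathcal S)\quad\text{for every }\theta,\tag{3}
$$
*and $\operatorname{HSVM}(\mathcal S)=\theta^*$.*

To verify the hypothesis we use the next lemma. The subgroup in it need not act transitively on $E$, which will let us treat graphs without automorphisms.

**Lemma 3.3.** *Let $H\le\Gamma$, and let $E\subseteq\mathcal O$ be $H$-invariant with density at least $\rho>0$. If $N\ge C(n/\rho)\log(n/\rho)$, then $\operatorname{conv}(\mathcal S_N\cap E)$ contains an $H$-fixed vector with probability at least $1-\exp(-\rho N/(32n))$.*

### 3.2 Finite-sample exact recovery

**Theorem 3.4.** *Let $\mathcal O$ be any permutation orbit and let $\rho=\rho(\mathcal O)$. If $N\ge C\rho^{-1}n\log n$, then with probability at least*
$$
1-n^2\exp\Big(-\frac{\rho N}{32n}\Big)
$$
*the sample satisfies (3) and $\hat\theta_N=\theta^*$. In particular, for every orbit and every $\delta\in(0,1)$,*
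$$
N\ge Cn^2\log(n/\delta)\quad\Longrightarrow\quad\mathbb P(\hat\theta_N=\theta^*)\ge1-\delta.
$$

On this event the learned network is exactly invariant and memorizes the whole orbit with gap at least $1$.

To compare with (1), recall from [16] that the functional $g_j(x;\cdot)$ has squared norm $(m-x_j)/2+1$. Thus $R^2\ge(m+1)/2$. By Cauchy–Schwarz, each row of a feasible $(W,b)$ has squared norm at least $1/(m+1)$. Hence $\|\theta^*\|^4R^4\ge n^2/4$ on every orbit. Our sample size therefore never exceeds that of [16] by more than a factor $O(\log n)$, and the table shows that it is often smaller by a large power of $n$.

Property (3) does not involve the norm, so it also applies to other learning rules.

**Corollary 3.5.** *On the event of Theorem 3.4, the following hold.*

1. *Every convex $\Gamma$-invariant function $J$ has the same infimum on $\mathcal F(\mathcal S_N)$ and $\mathcal F(\mathcal O)$. If it has a unique minimizer on $\mathcal F(\mathcal S_N)$, that point is invariant and is its unique minimizer on $\mathcal F(\mathcal O)$.*
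2. *Gradient descent with a sufficiently small constant step on the energy flow $\sum_{i,j}\exp(-g_j(X_i;\theta))$ converges in direction to $\theta^*$.*

*Proof.* We have $\mathcal F(\mathcal O)\subseteq\mathcal F(\mathcal S_N)$. By (3), averaging maps the larger set into the smaller, and $J(\bar\theta)\le J(\theta)$. This proves the first part. On separable data, gradient descent on the exponential loss with a small enough step converges in direction to the HSVM [19, Theorem 3]. This proves the second. ∎

### 3.3 A matching lower bound

Memorizing the orbit asks less than recovering $\theta^*$. In the worst case it takes as many samples.

**Theorem 3.6.** *For every large $n$ there is a permutation orbit in $\{0,1\}^n$, consisting of vectors with seven ones, with the following property. Let $\pi_N$ be the probability that $\hat\theta_N$ fails to memorize some point of the orbit. Then*

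1. *$\pi_N=1-o(1)$ for some $N\ge cn^2\log n$;*
2. *$\pi_N\ge\exp(-CN/n^2)$ for every $N\ge Cn^2\log n$.*

In the construction, the inexpensive way to store the orbit uses $\Theta(n^2)$ negative weights. The HSVM makes a weight negative only if its two neurons are active together in some example. Learning the orbit thus becomes a coupon-collector problem with $\Theta(n^2)$ coupons.

Let $N_{\rm exact}(n,\delta)$ be the least $N_0$ such that $\mathbb P(\hat\theta_N=\theta^*)\ge1-\delta$ for all $N\ge N_0$ and all permutation orbits in $\{0,1\}^n$. Define $N_{\rm mem}(n,\delta)$ in the same way for the event that $\hat\theta_N$ memorizes the orbit.

**Corollary 3.7.** *For all large $n$, uniformly in $\delta\in(0,1/2]$,*
$$
N_{\rm mem}(n,\delta)\asymp N_{\rm exact}(n,\delta)\asymp n^2\log(n/\delta).
$$

*Proof.* We have $N_{\rm mem}\le N_{\rm exact}$, and Theorem 3.4 gives the upper bound. Part 1 of Theorem 3.6 gives $N_{\rm mem}\ge cn^2\log n$. This suffices unless $\log(1/\delta)\ge4C^2\log n$, with $C$ as in part 2. In that case $N=\lfloor n^2\log(1/\delta)/(2C)\rfloor$ has $\pi_N\ge\sqrt\delta>\delta$. ∎

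## 4 Learning isomorphism classes of graphs

### 4.1 Encoding and invariant parameters

Let the $n=\binom v2$ neurons be the pairs of $v\ge4$ vertices, and let $\Gamma$ act by relabelling vertices. The orbit of the edge indicator of a graph is its isomorphism class. Write $c_j(x)$ for the sum of $x_l$ over the pairs $l$ sharing exactly one vertex with $j$. For a graph and $j=\{a,b\}$, this is $\deg a+\deg b-2x_j$.

An invariant parameter has one weight $\beta_1$ between intersecting pairs, one weight $\beta_2$ between disjoint pairs, and one bias $\beta_3$ [16]. For such a parameter and $x\in\mathcal O$,
$$
\begin{aligned}
h_j(x)&=(\beta_1-\beta_2)c_j(x)+\beta_2(m-x_j)+\beta_3,\\
\|\theta\|^2&=n\Big(2(v-2)\beta_1^2+\tbinom{v-2}2\beta_2^2+\beta_3^2\Big).
\end{aligned}\tag{4}
$$

The group $\Gamma_j$ has three orbits on coordinates, so the profile at $j$ records exactly $(x_j,c_j(x))$. Thus $\rho(\mathcal O)$ is the smallest nonzero fraction of vertex pairs having a given edge status and degree sum. A regular graph of edge density $p\in(0,1)$ has $\rho(\mathcal O)=\min(p,1-p)$, regardless of its automorphism group.

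### 4.2 Classes learned from nearly quadratically many samples

Fix $p\in(0,1)$ and let $v\to\infty$. We consider three families:

- **(R)** regular graphs with edge density tending to $p$;
- **(G)** the random graph $G(v,p)$;
- **(K)** a clique on $k=\lfloor pv\rfloor$ vertices, with the other vertices isolated.

In case (G) we discard a set of graphs of probability $o(1)$ and fix any remaining graph. All probabilities below refer to the sample.

**Theorem 4.1.** *The following hold for large $v$, with constants depending only on $p$.*

1. *In cases (R) and (G), $N\ge Cv^2\log(v/\delta)$ implies $\mathbb P(\hat\theta_N=\theta^*)\ge1-\delta$. In case (G), moreover, $\theta^*=\theta^\circ$.*
2. *In case (K), $N\ge C(v^2+\log(1/\delta))$ implies $\mathbb P(\hat\theta_N=\theta^*)\ge1-\delta$.*
3. *In all three cases, if $1\le N\le cv^2/\log v$, then $\hat\theta_N\ne\theta^*$ with probability $1-o(1)$. In cases (R) and (G), also $\gamma(\hat\theta_N;\mathcal O)\le Cv^{-1/2}$ with probability $1-o(1)$.*

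The exponent $2$ is consistent with the slope of about $2.2$ fitted in [16] for quadratic-residue graphs, although that experiment measures accuracy on fresh samples. Part 1 also exposes a limit of minimum-norm learning: for almost every graph, the learned network stores all graphs with the same number of edges.

### 4.3 A class that needs nearly quartically many samples

Theorem 3.4 gives $O(v^4\log(v/\delta))$ for every graph. The exponent $4$ cannot be lowered.

**Theorem 4.2.** *Let $v=2k+2$, and let $\mathcal O$ be the isomorphism class of the disjoint union of a $k$-clique, one edge and $k$ isolated vertices. If $1\le N\le cv^4/\log v$, then with probability $1-o(1)$ the network $\hat\theta_N$ fails to memorize some graph in $\mathcal O$.*

Below this sample size, it costs less norm to learn the clique rule and fit each observed extra edge as an exception than to store the class.

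## 5 Conclusions, Limitations and Future Work

Minimum-norm training recovers the full-orbit Hopfield network exactly from a random partial orbit. Its worst-case sample complexity is $\Theta(n^2\log(n/\delta))$, and fewer samples suffice when no profile is rare.

Our lower bounds concern the HSVM rather than all learners, since the counting network can be written down from one example. The construction in Theorem 3.6 needs very large $n$. Theorem 3.4 says nothing below its threshold, where (1) still applies. Logarithmic gaps remain for graph orbits. For cliques our lower bound covers only exact recovery, and memorizing all cliques may take polynomially fewer than $v^2$ samples. Finally, Corollary 3.5 does not bound the number of gradient steps.

## Appendix A Background

### A.1 Standard inequalities

Besides symmetrization, contraction and Bernstein's inequality [2], we use the following results. Here $\hat{\mathbb E}$ denotes the average over $N$ independent samples.

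- **Matrix Chernoff [22].** If $\phi\in\mathbb R^d$ satisfies $\mathbb E\phi\phi^T=I$ and $\|\phi\|^2\le D$, then $\hat{\mathbb E}\phi\phi^T\succeq I/2$ with probability at least $1-de^{-N/(8D)}$.
- **Bousquet [3].** Let $Z=\sup_g|\hat{\mathbb E}g|$ over a separable class of mean-zero functions with $|g|\le D$ and $\mathbb Eg^2\le D$. With probability at least $1-e^{-t}$,
$$Z\le\mathbb EZ+\sqrt{2tD(1+2\mathbb EZ)/N}+tD/(3N).$$
- **Nets [1].** In a class of VC dimension $d$, a sample of size at least $C\varepsilon^{-1}(d\log(2/\varepsilon)+\log(1/\delta))$ meets every set of measure at least $\varepsilon$, with probability at least $1-\delta$.
- **Hypercontractivity on the slice ([13]; see [8, equations (2) and (3)]).** Consider the uniform measure on binary vectors with a fixed fraction of ones, lying in $[\varepsilon,1-\varepsilon]$. Every polynomial $f$ of degree at most two satisfies $\|f\|_2\le\kappa\|f\|_{4/3}$, with $\kappa$ depending only on $\varepsilon$.
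- **Random permutations [14].** If a function $F$ of a uniform permutation of $[v]$ changes by at most $L$ under a transposition, then $\mathbb P(|F-\mathbb EF|>t)\le2\exp(-ct^2/(vL^2))$.
- **Hanson–Wright [18].** For independent fair signs $\epsilon$ and a matrix $M$ with zero diagonal,
$$\mathbb P(|\epsilon^TM\epsilon|>t)\le2\exp\big(-c\min(t^2/\|M\|_F^2,\ t/\|M\|_{\rm op})\big).$$

### A.2 Sampling the negative part of a function

**Lemma A.1.** *Let $V\ne\{0\}$ be a linear space of mean-zero functions on a finite probability space. Suppose $\|f\|_\infty^2\le D\|f\|_2^2$ on $V$, where $D\ge2$. If $N\ge CD\log D$, then with probability at least $1-e^{-N/(16D)}$ every nonzero $f\in V$ is negative at one of $N$ independent samples $X_i$.*

*Proof.* Since $\|f\|_2^2\le\|f\|_\infty\|f\|_1$, we have $\|f\|_\infty\le D\|f\|_1$. Let $V_1=\{f\in V:\|f\|_1=1\}$ and $f_-=\max(-f,0)$. For $f\in V_1$ we have $\mathbb Ef_-=1/2$, $0\le f_-\le D$ and $\mathbb Ef_-^2\le D$. Put
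$$
Z=\sup_{f\in V_1}\big|\hat{\mathbb E}f_--\tfrac12\big|.
$$
It suffices to show that $Z<1/2$. Since $V_1=-V_1$, we have $\hat{\mathbb E}|f|\le1+2Z$ on $V_1$. Symmetrization and contraction give
$$
\mathbb EZ\le4\,\mathbb E\sup_{f\in V_1}\Big|\frac1N\sum_i\epsilon_if(X_i)\Big|.
$$

An orthonormal basis $\phi=(\phi_1,\dots,\phi_d)$ of $V$ satisfies $\|\phi(x)\|^2\le D$, and hence $d\le D$. By matrix Chernoff, outside an event of probability $De^{-N/(8D)}$ we have $\hat{\mathbb E}f^2\ge\|f\|_2^2/2$ for all $f\in V$.

For such a sample, let $T$ be the orthogonal projection of $\mathbb R^N$ onto $\{(f(X_i))_i:f\in V\}$. Its $l$th row has squared norm
$$
T_{ll}=\sup_{f\ne0}\frac{f(X_l)^2}{\sum_if(X_i)^2}\le\frac{2D}N.
$$
The sub-Gaussian maximal inequality gives $\mathbb E_\epsilon\|T\epsilon\|_\infty\le\eta:=\sqrt{4D\log(2N)/N}$. Also
$$
\Big|\frac1N\sum_i\epsilon_if(X_i)\Big|=\Big|\frac1N\sum_i(T\epsilon)_if(X_i)\Big|\le\|T\epsilon\|_\infty(1+2Z).
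$$
On the exceptional event the left side is at most $D$. Therefore
$$
\mathbb EZ\le4\eta(1+2\mathbb EZ)+4D^2e^{-N/(8D)}.
$$
For large $C$, both $\eta$ and the last term are at most $1/100$, so $\mathbb EZ\le1/16$. Bousquet's inequality with $t=N/(16D)$ now gives $Z\le\frac1{16}+\frac38+\frac1{48}<\frac12$ with the stated probability. ∎

## Appendix B Proofs of results

### B.1 Proof of Lemma 3.2

Put $\gamma=\gamma(\theta;\mathcal S)$. The $j$th coordinate of $P_jx$ is $x_j\in\{0,1\}$. A convex combination of binary vectors equal to $P_jx$ therefore uses only vectors with that same $j$th coordinate. Since $h_j$ is affine,
$$
\frac1{|\Gamma_j|}\sum_{Q\in\Gamma_j}g_j(Qx;\theta)=(1-2x_j)h_j(P_jx;\theta)\ge\gamma\qquad(x\in\mathcal O,\ j\in[n]).\tag{5}
$$
Now $g_j(x;\bar\theta)$ is the average of $g_{Qj}(Qx;\theta)$ over $Q\in\Gamma$. Partition $\Gamma$ by the value $l=Qj$. Each part is a coset $\Gamma_lQ_0$, and the average over it is the left side of (5) for the pair $(Q_0x,l)$. This proves (3).

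If $\theta=\operatorname{HSVM}(\mathcal S)$, then $\bar\theta\in\mathcal F(\mathcal O)$, so $\|\theta^*\|\le\|\bar\theta\|\le\|\theta\|$. Since $\theta^*\in\mathcal F(\mathcal S)$, uniqueness gives $\theta=\theta^*$. ∎

### B.2 Proof of Lemma 3.3

Let $P=|H|^{-1}\sum_{Q\in H}Q$, $\phi(x)=x-Px$ and $D=2n/\rho$. The map $\phi$ commutes with $H$ and sums to zero on each $H$-orbit. Expectations below are over uniform $x\in\mathcal O$.

**Reweighting.** We construct an $H$-invariant function $w:\mathcal O\to[0,1]$ that vanishes outside $E$, equals $1$ on a set of density at least $\rho/2$, and satisfies
$$
w(x)\langle a,\phi(x)\rangle^2\le D\,\mathbb E\big[w\langle a,\phi\rangle^2\big]\qquad(a\in\mathbb R^n,\ x\in\mathcal O).\tag{6}
$$
Write $\Sigma_w=\mathbb E[w\phi\phi^T]$ and fix $\tau>0$. Among invariant functions $w:E\to(0,1]$, extended by zero, minimize
$$
\log\det(\tau I+\Sigma_w)-D\,\mathbb E[\mathbf 1_E\log w].
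$$
The minimum is attained, because the objective tends to infinity when any weight tends to zero.

The function $\ell(x)=w(x)\phi(x)^T(\tau I+\Sigma_w)^{-1}\phi(x)$ is constant on $H$-orbits. The derivative of the objective with respect to the value of $\log w$ on an orbit is that orbit's density times $\ell-D$. At the minimum, therefore, $\ell\le D$, with equality on $E\cap\{w<1\}$. Since
$$
\mathbb E\ell=\operatorname{tr}\big(\Sigma_w(\tau I+\Sigma_w)^{-1}\big)\le n,
$$
the set $E\cap\{w<1\}$ has density at most $n/D=\rho/2$. Cauchy–Schwarz gives $w(x)\langle a,\phi(x)\rangle^2\le D\,a^T(\tau I+\Sigma_w)a$. Let $\tau\to0$ along a sequence on which $w$ converges and the set $\{w=1\}$ is constant. The limit has the required properties.

**Sampling.** Let $V$ consist of the functions $x\mapsto\sqrt{w(x)}\langle a,\phi(x)\rangle$. They have mean zero. If $V=\{0\}$, every point with $w>0$ is $H$-fixed, and the sample contains such a point with probability at least $1-e^{-\rho N/2}$.

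Otherwise Lemma A.1 applies by (6). With probability at least $1-e^{-\rho N/(32n)}$, every nonzero function in $V$ is negative somewhere on the sample. In particular, $I=\{i:w(X_i)>0\}$ is nonempty.

Suppose that $0\notin\operatorname{conv}\{\phi(X_i):i\in I\}$. By separation, some $a$ has $\langle a,\phi(X_i)\rangle>0$ for all $i\in I$. The corresponding function in $V$ is nonzero and is nonnegative on the sample, a contradiction. Hence some convex combination satisfies $\sum_{i\in I}\lambda_iX_i=P\sum_{i\in I}\lambda_iX_i$, and this vector is $H$-fixed. ∎

### B.3 Proof of Theorem 3.4

Apply Lemma 3.3 with $H=\Gamma_j$ to every profile class $E$ at every neuron $j$. There are at most $n^2$ such pairs, and $\log(n/\rho)\le2\log n$. With the stated probability, each hull $\operatorname{conv}(\mathcal S_N\cap E)$ contains a vector $z=P_jz$. The linear map $P_j$ is constant on $E$, so $z$ is the common profile of $E$. Lemma 3.2 completes the proof. The last assertion follows from $\rho\ge1/n$. ∎

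### B.4 Proof of Theorem 3.6

**The orbit.** Let $q=50$, $r=\lfloor n/(5q)\rfloor$ and $T=[q]\times[r]$. The *colour* of an element of $T$ is its first coordinate. For each $t\in T$ take five neurons $A_t,M_t,M'_t,K_t,K'_t$. Any remaining neurons are always off.

Suppose $a,b\in T$ have the same colour and $a'$ has a different colour. Let $x(a,a',b)$ be the pattern with support
$$
\{A_a,\ M_a,M'_a,\ M_{a'},M'_{a'},\ K_b,K'_b\}.
$$
Consider pairs of permutations of $T$ that preserve the partition into colours and induce the same permutation of the colours. Let the first act on $A,M,M'$ and the second on $K,K'$. These pairs form a group, under which the $q(q-1)r^3$ patterns are a single orbit $\mathcal O$. We call $(a,b)$ the *label* of $x(a,a',b)$. There are $qr^2$ equally likely labels.

**A feasible network.** Set all biases to $3$, and set
$$
W(M_t,M'_t)=W(K_t,K'_t)=-4,\qquad W(A_t,M_t)=-2.
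$$
Set $W(A_s,K_t)=-2$ when $s,t$ have the same colour, and let all other weights vanish. On $x(a,a',b)$, the field at $A_t$ is
$$
3-2\cdot\mathbf 1\{t\in\{a,a'\}\}-2\cdot\mathbf 1\{t\text{ has the colour of }b\}.
$$
This is $-1$ for $t=a$ and at least $1$ otherwise. Any other neuron has field at most $3-4$ when on, and at least $3-2$ when off. Thus
$$
\|\theta^*\|^2\le8qr^2+O(r).\tag{7}
$$

**The cost of a missing label.** Call $\mathcal S$ *rich at $a$* if the following holds for each of the $q-1$ colours other than that of $a$: the bipartite graph of pairs $(a',b')$ of that colour with $x(a',a,b')\in\mathcal S$ has a matching of size at least $r/2$.

*Claim. Suppose $\mathcal S$ is rich at $a$, misses some label $(a,b)$, and $\operatorname{HSVM}(\mathcal S)$ memorizes $\mathcal O$. Then row $A_a$ of its weight matrix $W$ has squared norm at least $49r/6$.*

No pattern of $\mathcal S$ has both $A_a$ and $K_b$ on. Increasing $W(A_a,K_b)$ therefore decreases no gap on $\mathcal S$, and minimality of the norm forces $W(A_a,K_b)\ge0$. Likewise $W(A_a,K'_b)\ge0$.

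Take $x(a',a,b')\in\mathcal S$. The field at $A_a$ is at least $1$ on this pattern and is negative on $x(a,a',b)$. The two patterns agree on $M$ and $M'$, so subtracting gives
$$
W(A_a,A_{a'})+W(A_a,K_{b'})+W(A_a,K'_{b'})>1.
$$
The squares of these three entries sum to at least $1/3$. The matchings provide at least $49r/2$ disjoint triples of entries, which proves the claim.

**Richness is likely.** Let $N\ge N_1:=\lfloor\frac12qr^2\log r\rfloor$. If a maximum matching has size below $r/2$, the unmatched vertices span an empty rectangle with both sides larger than $r/2$. The patterns in such a rectangle have density at least $1/(4q^2r)$. A union bound over $a$, colours and rectangles shows that $\mathcal S_N$ is rich at every $a$, except with probability
$$
q^2r\,4^r\exp\big(-N/(4q^2r)\big)=o(1).
$$

**Part 1.** Take $N=N_1$. For large $r$, each label is missed with probability at least $\frac12r^{-1/2}$. Multinomial counts are negatively associated [7], so for a given $a$, all $r$ labels $(a,b)$ appear with probability at most $e^{-\sqrt r/2}$. With probability $1-o(1)$, every $a$ has a missing label and the sample is rich at every $a$. If $\hat\theta_N$ then memorized $\mathcal O$, the claim would give $\|\hat\theta_N\|^2\ge\frac{49}6qr^2$. This contradicts (7), since $\|\hat\theta_N\|\le\|\theta^*\|$ and $49/6>8$.

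**Part 2.** Let $N\ge Cn^2\log n$. By Theorem 3.4, with probability at least $1/2$ the sample is rich at every $a$ and has HSVM $\theta^*$. Call a label *light* if this event holds and some choice of multipliers in (2) puts total mass at most $18$ on the patterns with that label.

The total mass is $\|\theta^*\|^2\le9qr^2$, so on this event at least half of the labels are light. The group is transitive on labels. Hence a fixed label $(a,b)$ is light with probability at least $1/4$.

Replace every sample point with label $(a,b)$ by an independent uniform pattern with a different label. The resulting sample $\mathcal S'$ has the law of $\mathcal S_N$ conditioned on missing $(a,b)$. Suppose $(a,b)$ was light. Then $\mathcal S'$ is still rich at $a$, because no pattern $x(a',a,b')$ was replaced.

Suppose also that $\theta'=\operatorname{HSVM}(\mathcal S')$ memorizes $\mathcal O$. Its gaps are nonnegative on the replaced patterns and at least $1$ on the retained ones. By (2), $\langle\theta^*,\theta'\rangle\ge\|\theta^*\|^2-18$. Together with $\|\theta'\|\le\|\theta^*\|$, this gives $\|\theta'-\theta^*\|\le6$.

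On the other hand, the claim shows that weight row $A_a$ of $\theta'$ has norm at least $\sqrt{49r/6}$. By invariance and (7), the same row of $\theta^*$ has norm at most $\sqrt{8r+O(1)}$. These bounds are incompatible for large $r$. Consequently
$$
\pi_N\ge\tfrac14\big(1-1/(qr^2)\big)^N\ge\exp(-CN/n^2).\qquad∎
$$

### B.5 Proof of Theorem 4.1

Constants in this subsection may depend on $p$.

**Part 1.** Case (R) follows from Theorem 3.4 and Section 4.1.

In case (G), let $s=\lfloor2p(v-2)\rfloor$. The variable $c_j$ has law $\operatorname{Bin}(2v-4,p)$ and is independent of $x_j$. For disjoint pairs $j,l$, the vectors $(x_j,c_j)$ and $(x_l,c_l)$ share only four edge variables. By the central limit theorem and Chebyshev's inequality, with probability $1-o(1)$ each of the four conditions
$$
\{x_j=\varepsilon,\ c_j\le s\},\qquad\{x_j=\varepsilon,\ c_j\ge s+1\}\qquad(\varepsilon\in\{0,1\})
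$$
holds for at least a fraction $\min(p,1-p)/3$ of the pairs $j$. All degrees are also $pv+O(v^{2/3})$ with probability $1-o(1)$. Fix a graph with these properties.

For each $j$, the four conditions define $\Gamma_j$-invariant subsets of $\mathcal O$ of density at least $\min(p,1-p)/3$. By Lemma 3.3, with probability at least $1-\delta$ all $4n$ corresponding sample hulls contain fixed vectors.

Let $z_j(\varepsilon,u)$ be the unique $\Gamma_j$-fixed vector with $j$th coordinate $\varepsilon$, with $c_j=u$, and with coordinate sum $m$. By convexity, $z_j(\varepsilon,u)\in\operatorname{conv}\mathcal S_N$ for both values of $\varepsilon$ and all $u\in[s,s+1]$. Put
$$
\mu_1=2(n-1)+m(2m-1),\qquad\mu_0=\mu_1+1-2m,\qquad u=\frac{\mu_1s+4(v-2)}{\mu_0}.
$$
Since $m\asymp v^2$, both $\mu_0$ and $\mu_1$ are positive, and $0\le u-s=O(1/v)$.

Consider $\mu_0z_j(0,u)-\mu_1z_j(1,s)$. Its entries on the $2(v-2)$ pairs meeting $j$ in one vertex sum to $4(v-2)$. Its entries on all pairs other than $j$ sum to $\mu_0m-\mu_1(m-1)=2(n-1)$. Being $\Gamma_j$-fixed, it therefore equals $2$ at every coordinate other than $j$. Hence every $\theta\in\mathcal F(\mathcal S_N)$ satisfies
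$$
\langle\theta^\circ,\theta\rangle=\sum_j\Big[\mu_0h_j(z_j(0,u);\theta)-\mu_1h_j(z_j(1,s);\theta)\Big]\ge n(\mu_0+\mu_1)=\|\theta^\circ\|^2.
$$
Thus $\|\theta\|\ge\|\theta^\circ\|$. Since $\theta^\circ\in\mathcal F(\mathcal O)$, we conclude that $\hat\theta_N=\theta^\circ=\theta^*$.

**Part 2.** Fix a pair $j$ and a subset $T\subseteq j$. Let $E$ be the set of cliques whose vertex set $S$ satisfies $S\cap j=T$. Its density is bounded below by a positive constant. On $E$, the indicator of $S\setminus j$ is uniform on a slice, and every affine function $f$ of $x$ is a polynomial of degree at most two in that indicator.

Hypercontractivity and $\|f\|_{4/3}^2\le\|f\|_1\|f\|_2$ give $\|f\|_2\le\kappa^2\|f\|_1$. If $f$ is nonzero and has mean zero on $E$, then
$$
\tfrac12\|f\|_1=\mathbb Ef_-\le\|f\|_2\,\mathbb P(f<0)^{1/2},\qquad\text{so}\qquad\mathbb P(f<0)\ge\frac1{4\kappa^4}.
$$
Intersections of $E$ with open halfspaces have VC dimension at most $n+1$. Apply the net theorem to each of the $4n$ sets $E$, with failure probability $\delta/(4n)$. With $C(n+\log(1/\delta))$ samples, each $E$ is met, and every such $f$ is negative at a sampled point of $E$. By separation, the barycentre of each $E$ lies in $\operatorname{conv}\mathcal S_N$.

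A profile class at $j$ is a union of such sets $E$, so its barycentre also lies in the hull. That barycentre is $\Gamma_j$-fixed, and therefore equals the profile of the class. Lemma 3.2 applies.

**Part 3.** We construct a Hebbian network and bound its interference terms, as in classical capacity arguments [15].

Let $U\subset\mathbb R^n$ be the space of edge weightings that sum to zero at every vertex. It is the irreducible representation of the symmetric group indexed by $(v-2,2)$, of dimension $d=v(v-3)/2$; see [6]. Its orthogonal projection is given on $\mathcal O$ by
$$
(\Pi x)_j=x_j-\frac{c_j(x)+2x_j}{v-2}+\frac{2m}{(v-1)(v-2)}.
$$
Indeed, the right side has zero vertex sums, and it differs from $x$ by a vector of the form $(y_a+y_b)_{\{a,b\}}$.

In cases (R) and (G), $(\Pi x)_j=x_j-p+o(1)$. In case (K), it tends to $p^2$, $-p(1-p)$ or $(1-p)^2$ when $j$ has $0$, $1$ or $2$ endpoints in the clique. Call a constraint $(x,j)$ *relevant* unless we are in case (K) and $j$ misses the clique. There is a constant $\gamma_0>0$ such that $-(1-2x_j)(\Pi x)_j\ge\gamma_0$ on all relevant constraints. Also $\|\Pi x\|_\infty\le2$, and $L:=\|\Pi x\|^2\asymp v^2$ is constant on $\mathcal O$.

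Put $\psi_i=\Pi X_i$. Irreducibility gives $\mathbb E\psi_i=0$ and $\mathbb E\psi_i\psi_i^T=(L/d)\Pi$. Let $\zeta$ have zero bias, and let its weight matrix be the off-diagonal part of $-L^{-1}\sum_i\psi_i\psi_i^T$. Then
$$
h_j(X_l;\zeta)=-\psi_{lj}-\sum_{i\ne l}Y_i+O(N/v^2),\qquad Y_i=\psi_{ij}\langle\psi_i,\psi_l\rangle/L.
$$
Given $X_l$, the $Y_i$ are independent, with $|Y_i|\le2$, $\mathbb EY_i=\psi_{lj}/d$ and $\mathbb EY_i^2\le4/d$.

Transposing two vertices of $X_i$ changes $\langle\psi_i,\psi_l\rangle$ by $O(v)$. Concentration for permutations gives $|Y_i|\le v^{-1/4}$ except with probability $2e^{-c'\sqrt v}$. Truncating at this level changes the means by an exponentially small amount. Bernstein's inequality then yields
$$
\mathbb P\Big(\Big|\sum_{i\ne l}Y_i\Big|>\frac{\gamma_0}4\Big)\le2\exp\Big(-\frac{c'}{N/v^2+v^{-1/4}}\Big)+2Ne^{-c'\sqrt v}\le v^{-5},
$$
provided $c$ is small. There are at most $v^4$ pairs $(l,j)$. Thus, with probability $1-o(1)$, $\zeta$ has gap at least $\gamma_0/2$ on every relevant sampled constraint.

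Let $\beta_1,\beta_2,\beta_3$ be the coefficients of $\theta^*$, and put $\lambda=\beta_2-2\beta_1$.

*Cases (R) and (G).* We have $\mathbb E\|\zeta\|^2\le N+N^2/d=o(v^2)$. Since $2\zeta/\gamma_0$ is feasible for the sample, $\|\hat\theta_N\|\le v$ with probability $1-o(1)$. In case (R), comparing an edge with a non-edge in (4) gives $-\lambda\ge2$, so $\|\theta^*\|\gtrsim v^{3/2}$. The same bound holds in case (G), where $\theta^*=\theta^\circ$. By rescaling,
$$
\gamma(\hat\theta_N;\mathcal O)\le\|\hat\theta_N\|/\|\theta^*\|\le Cv^{-1/2}.
$$

*Case (K).* Consider the invariant network with coefficients
$$
\Big(3/\tbinom k2-2/k,\quad3/\tbinom k2,\quad0\Big).\tag{8}
$$
By (4), its squared norm is $O(v)$, and its field is $3-2t+O(1/v)$ at a pair with $t$ endpoints in the clique. Hence $\|\theta^*\|^2=O(v)$. This gives $\beta_1=O(1/v)$, $\beta_2=O(v^{-3/2})$ and $\lambda=O(1/v)$.

Let $H_t$ be the field of $\theta^*$ at such a pair. Since $c_j$ is $0$, $k-1$ or $2k-4$, equation (4) gives
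$$
H_0=2H_1-H_2+\lambda\ge3-o(1),\qquad2\le H_1-H_2=(\beta_2-\beta_1)(k-3)+\beta_2.
$$
The first relation shows that every tight constraint is relevant. The second gives $|\beta_1|\gtrsim1/v$, so $\|\theta^*\|^2\gtrsim v$.

A vector $\psi\in U$ has coordinate sum zero and $c_j(\psi)=-2\psi_j$. The weight matrix of $\theta^*$ therefore acts on $U$ as $\lambda I$. If $\hat\theta_N=\theta^*$, then (2) gives
$$
-N\lambda=\langle\theta^*,\zeta\rangle\ge\tfrac12\gamma_0\|\theta^*\|^2\gtrsim v.
$$
This forces $N\gtrsim v^2$, a contradiction. ∎

### B.6 Proof of Theorem 4.2

**A network of small norm fits the sample.** Generate $X_i$ as follows. Choose its extra edge $f_i$ uniformly, and choose a uniform perfect matching of the other $2k$ vertices. Use independent fair signs to select one vertex from each matched pair. The selected vertices form the clique $S_i$.

Let $\xi_i$ be $1$ on $S_i$, $-1$ on the matched partners, and $0$ on the endpoints of $f_i$. Define $\chi_i\in\mathbb R^n$ to be zero on matched pairs and $\xi_i(a)\xi_i(b)/\binom k2$ on every other pair $\{a,b\}$. Then
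$$
(\chi_i)_{f_i}=0,\qquad\langle\chi_i,X_i\rangle=1,\qquad\|\chi_i\|^2=4/\tbinom k2.
$$
The matrices
$$
W_i=-4\big(e_{f_i}\chi_i^T+\chi_ie_{f_i}^T\big)
$$
are symmetric with zero diagonal. They are independent and have mean zero, so $\mathbb E\|\sum_iW_i\|_F^2=128N/\binom k2=o(v^2)$. Add $\sum_iW_i$ to the network (8), and call the result $\theta$. By Markov's inequality, $\|\theta\|^2=o(v^2)$ with probability $1-o(1)$.

On $X_l$, the network (8) contributes the field $3-2|j\cap S_l|+O(1/v)$ at $j$. The matrix $W_l$ contributes $-4$ at $j=f_l$ and $O(v^{-2})$ elsewhere. Together these give gap at least $1-O(1/v)$ at every neuron. It remains to bound $\sum_{i\ne l}(W_iX_l)_j$.

By Bernstein's inequality, with probability $1-o(1)$ no pair occurs more than $2N/n+v$ times among the $f_i$. Condition on such a choice of the $f_i$, on all the matchings, and on $X_l$. The sum is then a quadratic form in the remaining signs. Its matrix $M$ has zero diagonal and one block for each $i\ne l$.

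All entries of $M$ are $O(v^{-2})$. A block has at most $k^2$ nonzero entries if $f_i=j$, and at most two otherwise. Hence $\|M\|_{\rm op}=O(1/v)$ and $\|M\|_F^2=O(N/v^4+1/v)$. For small $c$, Hanson–Wright gives
$$
\mathbb P\Big(\Big|\sum_{i\ne l}(W_iX_l)_j\Big|>\frac14\Big)\le2\exp\Big(-\frac{c'}{N/v^4+1/v}\Big)\le v^{-7}.
$$
There are at most $v^6$ pairs $(l,j)$. With probability $1-o(1)$, therefore, $2\theta\in\mathcal F(\mathcal S_N)$ and $\|\hat\theta_N\|^2=o(v^2)$.

**Such a network cannot memorize the class.** Let $\hat W$ be the weight matrix of $\hat\theta_N$, and let $j\ne f_1$ be a pair disjoint from $S_1$. Moving the extra edge of $X_1$ to $j$ gives a graph $x'\in\mathcal O$, and
$$
h_j(x';\hat\theta_N)=h_j(X_1;\hat\theta_N)-\hat W_{jf_1}\ge1-\hat W_{jf_1}.
$$
Memorizing $x'$ requires this field to be negative, so $\hat W_{jf_1}>1$. There are $\binom{k+2}2-1\ge v^2/8$ such pairs $j$. Memorizing $\mathcal O$ would thus force $\|\hat\theta_N\|^2\ge v^2/8$, a contradiction. ∎
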